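# Sharp Accuracy Bounds for Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (BP) returns approximate marginals, and the guarantee of Ihler (2007) bounds their error by adding up the effects of cycles along a self-avoiding walk tree. We show that, in pairwise Markov random fields over arbitrary finite alphabets, the error created at an edge and the error transmitted across it combine in quadrature. The resulting bound is a polynomial-time recursion on directed edges. It determines the worst-case error of BP on graphs of maximum degree $\Delta$ to within absolute constants, for all potential strengths up to and including the convergence threshold. At the threshold this error has order $\Delta^{-1/4}$, whereas bounds that allow arbitrary values at the leaves of the tree cannot do better than $\Delta^{-1/5}$.

## 1 INTRODUCTION

Belief propagation (Pearl, 1988) computes exact marginals on trees and is routinely used as an approximation on graphs with cycles. Early guarantees on its accuracy were based on Dobrushin's theory (Tatikonda, 2003; Taga and Mase, 2006). Ihler (2007) obtained a bound for any discrete pairwise model by running a contraction argument on the self-avoiding walk (SAW) tree of Weitz (2006). Mooij and Kappen (2008) and Shi et al. (2010) refined this approach with more information about the potentials. All three SAW tree bounds allow an adversary to set each leaf at which a cycle closes.

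There are also methods that compute better marginals. Li and Yang (2026) enclose them in polytopes, efficiently when the potentials are strictly below a contraction threshold. Midha et al. (2026) correct BP by a cluster expansion under a loop-decay hypothesis. Our question is how large the error of BP itself can be.

We show that treating the leaves adversarially gives the wrong order of magnitude. Our main result, Theorem 6, replaces it with a recursion that adds errors in quadrature. Suppose the maximum degree is $\Delta\ge3$ and each edge has contraction coefficient at most $\kappa/(\Delta-1)$, where $\kappa=1-\eta\le1$. Up to absolute constants we obtain the following.

| Graphs | Worst-case SAW tree bound is at least | Our bound, which is attained |
|---|---|---|
| Maximum degree $\Delta$ | $\kappa^3\min\{\Delta^{-1}\eta^{-2},\,\Delta^{-1/5}\}$ | $\kappa^3\min\{\Delta^{-1}\eta^{-3/2},\,\Delta^{-1/4}\}$ |
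| Trees of $g$-cycles, $\Delta=4$, $\kappa=1$ | $3^{-g/3}$ | $3^{-g/2}$ |

Sections 2 and 3 give notation and recall the SAW tree bound. Section 4 develops the contraction estimates, and Section 5 proves the accuracy bounds. Section 6 proves the matching lower bounds and the comparison above.

## 2 GRAPHICAL MODELS

Let $G=(V,\mathcal E)$ be a finite simple graph with neighborhoods $\Gamma_u$. Each $x_u$ takes values in a finite set $\mathcal X_u$, and

$$p(\mathbf x)\propto\prod_{u\in V}\psi_u(x_u)\prod_{uk\in\mathcal E}\psi_{uk}(x_u,x_k)$$

with positive potentials. We write $p_u$ for the marginal of $x_u$. For a vector $\nu$, put $\nu(F)=\sum_a\nu(a)F(a)$ and $\|\nu\|=\frac12\sum_a|\nu(a)|$.

We measure errors by half the logarithm of the dynamic range of Ihler et al. (2005),

$$D(E)=\tfrac12\log d(E)=\tfrac14\max_{a,a'}\log\frac{E(a)}{E(a')}.$$

The *strength* of a positive matrix $\psi$ is

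$$J=\log d(\psi)=\tfrac14\max_{a,a',j,j'}\log\frac{\psi(a,j)\psi(a',j')}{\psi(a,j')\psi(a',j)}.$$

Scaling rows and columns leaves it unchanged. Any two mixtures of rows have a ratio with $D\le J$. For an edge $e$ of strength $J_e$, put

$$\theta_e=\tanh J_e,\qquad f_e(t)=\operatorname{artanh}(\theta_e\tanh t).$$

Edges of zero strength may be dropped. We fix $\theta_0<1$ with $\theta_e\le\theta_0$ for all $e$. The letters $c,C$ denote positive constants that depend only on $\theta_0$ and may change from line to line.

Our explicit rates concern models satisfying

$$\deg u\le\Delta,\qquad \theta_e\le\theta=\frac{\kappa}{\Delta-1},\qquad \Delta\ge3,\qquad 0<\kappa=1-\eta\le1.\tag{1}$$

Here we may take $\theta_0=1/2$, so all constants are absolute. We read $1/0$ as $\infty$.

### 2.1 BELIEF PROPAGATION

Starting from positive messages, BP computes

$$m^n_{uk}(x_k)\propto\sum_{x_u}\psi_{uk}(x_u,x_k)\psi_u(x_u)\prod_{l\in\Gamma_u\setminus k}m^{n-1}_{lu}(x_u),\qquad M^n_u\propto\psi_u\prod_{l\in\Gamma_u}m^n_{lu}.$$

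We view beliefs as a reparameterization of the model, following Wainwright et al. (2003). Let $\{b_u\}$ be any positive probability vectors. A positive matrix can be scaled to have any prescribed positive row and column sums of equal total (Sinkhorn, 1967). Hence each $\psi_{uk}$ has a scaling $R_{uk}$ for which $b_u(a)R_{uk}(a,j)b_k(j)$ has marginals $b_u$ and $b_k$. Then

$$p(\mathbf x)\propto\prod_u b_u(x_u)\xi_u(x_u)\prod_{uk\in\mathcal E}R_{uk}(x_u,x_k)\tag{2}$$

for some positive functions $\xi_u$. We call $\sigma_u=D(\xi_u)$ the *residual* at $u$.

At a BP fixed point, $R_{uk}\propto\psi_{uk}/(m_{ku}m_{uk})$ and all residuals vanish. Nonzero residuals account for unconverged beliefs or external forcing.

For $H\subseteq\mathcal E$, let $p^H$ be the model (2) with only the edges of $H$ retained, and put $E^H_u=p^H_u/b_u$. Our proof restores the edges one at a time, as in the edge deletion semantics of Choi and Darwiche (2006).

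## 3 TREE EXPANSIONS

### 3.1 SELF-AVOIDING WALK TREES

The SAW tree at $v$ consists of the non-backtracking walks from $v$, each stopped when it first repeats a vertex. The stopped walks are the *cycle-induced* leaves. Give them the value $\infty$. Give every other node the sum, over its children, of $f_e$ applied to the child's value, where $e$ is the connecting edge. Let $\mathrm{SAW}_v$ be the value at the root. This is $\frac12\log\delta_0$ in Ihler's notation.

**Theorem 1** (Ihler, 2007, Theorem 4, without forcing). *For $n>|V|$, we have $D(p_v/M^n_v)\le\mathrm{SAW}_v$.*

We use this result only for comparison.

### 3.2 LOOP STRENGTHS

We summarize the cycles through an edge by one number. Call $\lambda_{uk}\in[0,1]$ a *loop strength* for $uk$ if the following holds. For every edge set $H\subseteq\mathcal E\setminus\{uk\}$ and every choice of unary potentials, the joint marginal of $(x_u,x_k)$ in the resulting model has strength at most $\operatorname{artanh}\lambda_{uk}$.

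The value $1$ is always allowed. Lemma 4 supplies better values that depend only on $G$ and the $\theta_e$.

## 4 BOUNDS ON MESSAGES

For a pair of probability vectors $\alpha_\pm$ and a positive function $E$, write

$$\bar\alpha=\tfrac12(\alpha_++\alpha_-),\qquad \ell(\alpha_\pm;E)=\tfrac14\log\frac{\alpha_+(E)}{\alpha_-(E)}.$$

The maximum of $\ell$ over all pairs is $D(E)$.

### 4.1 CONTRACTION

We need to know when the usual contraction bound is nearly attained. Let $P_\pm$ be positive probability vectors with $D(P_+/P_-)\le J$, and let $\theta$ and $f$ correspond to $J$.

Define $\chi$, with values in $[-1,1]$, by setting $\log\frac{1+\theta\chi}{1-\theta\chi}$ equal to $\log(P_+/P_-)$ minus the midpoint of its range. There is then a positive probability vector $\nu$ with

$$P_\pm=\frac{(1\pm\theta\chi)\nu}{1\pm\theta m},\qquad m=\nu(\chi)\in(-1,1).\tag{3}$$

Put

$$\nu_\pm=\frac{(1\pm\chi)\nu}{1\pm m},\qquad \epsilon=1-\nu(|\chi|),\qquad \beta=\sqrt{m^2+\epsilon}\le1.$$

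The *defect* $\beta$ vanishes exactly when $\chi$ is an unbiased sign.

**Lemma 2.**

*(a) If $t\ge0$ and $\ell(\nu_\pm;E)\le t$, then*

$$\ell(P_\pm;E)\le\min\big\{f(t),\ \theta t\,[1-c(m^2+\tanh^2t)]\big\}.$$

*Also $f(t)\le\theta t(1-c\tanh^2t)$.*

*(b) For a function $\tau$ with values $\pm1$, define $\gamma$ by $\frac12(P_+-P_-)(\tau)=\theta(1-\gamma)$. Then $\gamma\ge0$ and*

$$\|(1-\theta\tau)P_+-(1+\theta\tau)P_-\|\le C\theta\sqrt\gamma.$$

*For $\tau=\operatorname{sign}\chi$, with $\operatorname{sign}0=1$, we have $\gamma\le2\beta^2$.*

*Proof.* (a) Let $h=\operatorname{artanh}m$ and $h'=\operatorname{artanh}(\nu(\chi E)/\nu(E))$. Substitution gives $\ell(\nu_\pm;E)=(h'-h)/2$ and $\ell(P_\pm;E)=(f(h')-f(h))/2$. Thus

$$\ell(P_\pm;E)\le\frac12\int_h^{h+2t}f'(s)\,ds,\qquad f'(s)=\frac{\theta(1-\tanh^2s)}{1-\theta^2\tanh^2s}\le\theta\,[1-(1-\theta^2)\tanh^2s].$$

Since $f'$ is even and decreases in $|s|$, the bound is largest at $h=-t$, where it equals $f(t)$.

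On the quarter of the interval next to its endpoint of larger modulus, $|s|\ge\frac12\max(|h|,t)$. So the average of $\tanh^2s$ over the interval is at least $(m^2+\tanh^2t)/32$. This gives the second bound, and $h=-t$ gives the bound on $f$.

(b) Put $\epsilon'=\nu(|\tau-\chi|)=1-\nu(\tau\chi)\le2$. By (3),

$$P_+-P_-=\frac{2\theta(\chi-m)\nu}{1-\theta^2m^2},\qquad 1-\gamma=\frac{1-\epsilon'-m\,\nu(\tau)}{1-\theta^2m^2}.\tag{4}$$

Since $|\nu(\tau)-m|\le\epsilon'$, we get $\gamma\ge(1-\theta^2)m^2+(1-|m|)\epsilon'\ge0$. Applying this to $-\tau$ gives $\gamma\le2$. Hence $|m|\le C\sqrt\gamma$ and $\epsilon'\le\gamma+2|m|\le C\sqrt\gamma$. The norm bound follows from

$$(1-\theta\tau)P_+-(1+\theta\tau)P_-=\frac{2\theta(\chi-\tau-m+\theta^2m\tau\chi)\,\nu}{1-\theta^2m^2}.$$

For $\tau=\operatorname{sign}\chi$ we have $\epsilon'=\epsilon$. The last numerator in (4) is then $\operatorname{Cov}_\nu(\chi,\tau)\ge0$, and it is also at least $1-m^2-2\epsilon$. So $\gamma\le2\beta^2$. □

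The parts of this proof that involve no constants hold for every $J$. They give two familiar facts (Birkhoff, 1957; Ihler et al., 2005):

$$\ell(P_\pm;E)\le f(D(E)),\qquad \|P_+-P_-\|\le\tanh D(P_+/P_-).\tag{5}$$

### 4.2 ESTIMATING LOOP STRENGTHS

The next lemma is the telescoping argument of Weitz (2006) and Ihler (2007), applied to a perturbation that need not factorize.

**Lemma 3.** *Suppose $W(\mathbf x)$ changes by at most $4h_w$ when only $x_w$ changes, and let $p^W\propto pe^W$. For a self-avoiding path $P$ from $u$ to $w$, define*

$$t_P=h_w+\sum_{P'}f_e(t_{P'}),$$

*where $P'$ runs over the self-avoiding extensions of $P$ by one edge $e$. Then $D(p^W_u/p_u)\le t_{(u)}$, where $(u)$ is the path of length zero.*

*Proof.* We use induction on $|V|$, for all unary potentials and all $W$. Fix $a,a'\in\mathcal X_u$ and number the neighbors of $u$. Let $Z_i$ be the partition function on $G-u$ with extra unary factors $\psi_{ul}(a,\cdot)$ at neighbors $l\le i$ and $\psi_{ul}(a',\cdot)$ at neighbors $l>i$. Then

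$$\frac{p_u(a)}{p_u(a')}=\frac{\psi_u(a)}{\psi_u(a')}\prod_i\frac{Z_i}{Z_{i-1}},\qquad \frac{Z_i}{Z_{i-1}}=\frac{q_i(\psi_{ui}(a,\cdot))}{q_i(\psi_{ui}(a',\cdot))},$$

where $q_i$ is the marginal at $i$ when its own extra factor is omitted.

The same formula holds for $p^W$, up to a factor between $e^{-4h_u}$ and $e^{4h_u}$, if every model on $G-u$ is tilted by $W(a,\cdot)$. By induction $D(q_i^W/q_i)\le t_{(u,i)}$. Now apply (5) to each factor, with $P_+\propto q_i\psi_{ui}(a,\cdot)$ and $P_-\propto q_i\psi_{ui}(a',\cdot)$. □

Part (b) below turns a cube-root response bound into a variance bound by tilting. Pei (2026) used this device for the susceptibility of critical ferromagnets. Tilting by a conditional expectation lets us use it for general potentials.

**Lemma 4.**

*(a) One may take $\lambda_{uk}=\min\{1,\sum_P\prod_{e\in P}\theta_e\}$, summed over self-avoiding paths from $u$ to $k$ other than the edge $uk$.*

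*(b) Assume (1), let $G$ have girth at least $g\ge3$, and put $N=(\Delta-1)^{\lfloor(g-1)/2\rfloor}$. One may take*

$$\lambda_{uk}=\min\Big\{1,\ \frac{\kappa^{g-1}}{N\eta},\ \frac{C}{\sqrt N}\Big\}.$$

*Proof.* Fix $H\not\ni uk$ and the unary potentials.

(a) Apply Lemma 3 with $W$ depending only on $x_k$. At paths ending in $k$, use $\tanh t_P\le1$. At all other paths, subadditivity of $\tanh$ gives $\tanh t_P\le\sum_{P'}\theta_e\tanh t_{P'}$. Hence the path sum bounds $\tanh D(p_u^W/p_u)$, whatever the unary potentials at $k$ in the two models. Let these tend to the indicators of two values of $x_k$.

(b) Put $r=\lfloor(g-1)/2\rfloor$. Two vertices are joined by at most one path of length $r$. So (a) involves at most $(\Delta-1)^{l-r}$ paths of each length $l\ge g-1$, and no shorter ones. Summing gives $\kappa^{g-1}/(N\eta)$.

For the last bound, let $Y>0$ be the strength of the joint marginal. Restrict $x_u$ and $x_k$ to two values each that attain it, and label these $\pm1$. Adjust the two unary potentials so that the joint marginal is proportional to $e^{Yx_ux_k}$. Then $\mathbb Ex_u=\mathbb Ex_k=0$ and $\mathbb Ex_ux_k=\tanh Y$.

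Let $B_u$ be the ball of radius $r-1$ about $u$ in $H$, and put $\Phi_u=\mathbb E[x_u\mid x_{V\setminus B_u}]$. Define $B_k$ and $\Phi_k$ likewise. The distance from $u$ to $k$ in $H$ is at least $2r$, so the balls are disjoint and non-adjacent. By conditional independence,

$$\tanh Y=\mathbb E\,\Phi_u\Phi_k.$$

The ball $B_u$ together with any one adjacent vertex induces a tree, in which that vertex is at distance $r$ from $u$. By the argument of (a) and by (5), changing one variable changes $\Phi_u$ by at most $2\theta^r\le2/N$.

Apply Lemma 3 to $W=s\Phi_u$, with $h=|s|/(2N)$ at every vertex. Every path, including $(u)$, has at most $\Delta-1$ extensions in $H$. For a suitable $C$, if $t=Ch^{1/3}\le1$, then $h+(\Delta-1)f(t)\le t$ by Lemma 2(a), so all $t_P\le t$. Therefore

$$|\mathbb E^Wx_u|\le C(|s|/N)^{1/3},$$

a bound that is trivial when $t>1$.

The tilt does not change the conditional law inside $B_u$, so

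$$\mathbb E^Wx_u=\mathbb E^W\Phi_u=\tfrac{d}{ds}\log\mathbb Ee^{s\Phi_u}.$$

Integrating to $s=\pm N^{1/4}$ gives

$$1+\tfrac12\sqrt N\,\mathbb E\Phi_u^2\le\mathbb E\cosh(N^{1/4}\Phi_u)\le C.$$

The same holds for $\Phi_k$, and Cauchy–Schwarz gives $\tanh Y\le C/\sqrt N$. □

## 5 ACCURACY BOUNDS

Restoring an edge $uk$ has two effects at $u$. It transmits the error already present at $k$, and it creates new error by closing cycles. These effects cannot both be maximal. A defect $\beta$ reduces the first by a fraction of order $\beta^2$, while the second is, roughly, proportional to $\beta$. Maximizing over $\beta$ produces a square root of a sum of squares.

### 5.1 A SINGLE EDGE

The dynamic range does not detect this tradeoff, because it can be attained at states that carry almost no belief. We therefore allow slightly more error on pairs $\alpha_\pm$ whose midpoint is far from the belief.

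For $\delta\in(0,1]$, put $w(t)=1+\delta\min(t,1)^2$. A positive function $E$ on $\mathcal X_u$ has *size at most $S$* if

$$\ell(\alpha_\pm;E)\le S\,w\big(\|\bar\alpha-b_u\|+2S\big)\quad\text{for all }\alpha_\pm.$$

This property is preserved when $S$ increases. It follows from $D(E)\le S$, and it implies $D(E)\le(1+\delta)S\le2S$.

**Lemma 5.** *There are $\delta\in(0,1]$ and $K\ge1$, depending only on $\theta_0$, with the following property. Suppose $uk\in\mathcal E\setminus H$, and $E^H_u$ and $E^H_k$ have sizes at most $S_u$ and $S$. Then $E_u^{H\cup\{uk\}}$ has size at most*

$$S_u+K\theta_{uk}\sqrt{\tanh^2(S/K)+\lambda_{uk}^2}.$$

*Proof.* Drop the subscript $uk$. The constants $c,C$ below do not depend on $\delta$ or $K$. We will choose $\delta$ small and then $K$ large. Write

$$\pi=p^H_u,\quad q=p^H_k,\quad E=E^H_k,\quad Q(a,j)=\frac{p^H(x_u=a,x_k=j)}{\pi(a)q(j)},\quad P_a(j)=R(a,j)b_k(j).$$

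The $P_a$ are probability vectors with $\sum_ab_u(a)P_a=b_k$ and $D(P_a/P_{a'})\le J$. Restoring the edge multiplies $E^H_u$, up to normalization, by

$$F(a)=\sum_jR(a,j)\,p^H(x_k=j\mid x_u=a)=\sum_jP_a(j)E(j)Q(a,j).$$

It suffices to prove that, for $\mu\le1$,

$$\|\bar\alpha-b_u\|\le\mu,\quad\|\pi-b_u\|\le\mu\quad\Longrightarrow\quad \ell(\alpha_\pm;F)\le w(\mu)\,K\theta\sqrt{\tanh^2(S/K)+\lambda^2}.\tag{6}$$

Indeed, given any pair $\alpha^0_\pm$, take $\alpha_\pm\propto\alpha^0_\pm E^H_u$. Then

$$\ell(\alpha^0_\pm;E^H_uF)=\ell(\alpha^0_\pm;E^H_u)+\ell(\alpha_\pm;F).$$

By (5), reweighting by $E^H_u$ moves any probability vector by at most $2S_u$. So (6) applies with $\mu=\min\{1,\|\bar\alpha^0-b_u\|+2S_u\}$. The lemma follows because $w$ is nondecreasing.

To bound $R$, average $R(a,j)R(a',j')\le e^{4J}R(a,j')R(a',j)$ over $a'\sim b_u$ and $j'\sim b_k$, and do the same with the reverse inequality. This gives $e^{-4J}\le R\le e^{4J}$. The same argument for $Q$, with $\pi$ and $q$, gives

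$$1/9\le Q\le9,\qquad |Q-1|\le C\lambda\qquad\text{if }\lambda\le1/2.$$

*Case 1: $\lambda>1/2$.* Each $F(a)$ is an average of entries of $R$. So $D(F)\le2J\le K\theta\lambda$ for large $K$, and (6) holds.

*Case 2: $\lambda\le1/2$ and $S>1/2$.* Let $\hat P_a\propto P_aE$, so that $F(a)=P_a(E)\,\hat P_a(Q(a,\cdot))$. The vector $q=b_kE$ is a mixture of the $\hat P_a$, and hence $\|\hat P_a-q\|\le\theta$ by (5). Since $q(Q(a,\cdot))=1$, the second factor of $F$ is within $C\theta\lambda$ of $1$. It is also at least $1/9$. Using (5) for the first factor,

$$D(F)\le f((1+\delta)S)+C\theta\lambda.$$

By Lemma 2(a) there is $c_0\in(0,1/4)$ such that, for small $\delta$ and then large $K$,

$$f((1+\delta)S)\le\theta\min\{(1-2c_0)S,\,C\}\le\theta(1-c_0)K\tanh(S/K).$$

Now (6) follows from $(1-c_0)A+C\lambda\le\sqrt{A^2+C^2\lambda^2/c_0}$, with $A=K\tanh(S/K)$.

*Case 3: $\lambda\le1/2$ and $S\le1/2$.* Put $P_\pm=\sum_a\alpha_\pm(a)P_a$. Then $D(P_+/P_-)\le J$, and we take $\nu,\chi,m,\nu_\pm,\epsilon,\beta$ from Section 4.1. Any two $P_a$ are within distance $\theta$, so $\|\bar P-b_k\|\le\theta\mu$.

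We first bound the transmitted error $\ell(P_\pm;E)$. Both $\nu_+$ and $\nu_-$ dominate $\nu_0=\frac12(1-|\chi|)\nu$, which has mass $\epsilon/2$. Write $\nu_\pm=(1-\epsilon/2)\nu'_\pm+\nu_0$ with probability vectors $\nu'_\pm$. From

$$\nu=\bar\nu+\tfrac m2(\nu_+-\nu_-)=\bar P+\tfrac{\theta m}2(P_+-P_-)$$

we get

$$\|\bar\nu'-b_k\|\le\epsilon/2+|m|+\theta\mu\le\theta\mu+2\beta.$$

The size hypothesis on $E$ gives

$$\ell(\nu'_\pm;E)\le X:=S\,w(\theta\mu+2\beta+2S),\qquad S\le X\le1.$$

Put $\epsilon_0=\nu_0(E)/\nu_-(E)$, which is at least $e^{-4}\epsilon/2$ because $D(E)\le1$. Then

$$\ell(\nu_\pm;E)\le\tfrac14\log\big((1-\epsilon_0)e^{4X}+\epsilon_0\big)\le X-\tfrac{\epsilon_0}4(1-e^{-4X})\le X(1-c\epsilon).$$

We may assume $c\le1/2$, so the last quantity lies in $[S/2,1]$. Lemma 2(a) now yields

$$\ell(P_\pm;E)\le\theta X\,[1-c(\beta^2+S^2)].\tag{7}$$

Next we show that a small defect forces the $P_a$ to cluster around $P_+$ and $P_-$. Let $\tau=\operatorname{sign}\chi$, and define $\gamma_{aa'}$ by $\frac12(P_a-P_{a'})(\tau)=\theta(1-\gamma_{aa'})$. By Lemma 2(b), these numbers are nonnegative and their mean under $\alpha_+\otimes\alpha_-$ is at most $2\beta^2$. Applying the same lemma to the pairs $(P_a,P_{a'})$ and $(P_{a''},P_{a'})$ gives

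$$(1-\theta)\|P_a-P_{a''}\|\le C\theta\big(\sqrt{\gamma_{aa'}}+\sqrt{\gamma_{a''a'}}\big).$$

Average over independent $a,a''\sim\alpha_+$ and $a'\sim\alpha_-$, and argue symmetrically for $P_-$. Jensen's inequality gives

$$\sum_a\alpha_\pm(a)\|P_a-P_\pm\|\le C\theta\beta.\tag{8}$$

We can now bound the newly created error. Put $T(a,j)=E(j)(Q(a,j)-1)$. Since $b_k(E)=1$ and $D(E)\le2S\le1$, we have $E\ge e^{-4}$ and $|E-1|\le CS$. Moreover,

$$|T|\le C\lambda,\qquad \sum_jb_k(j)T(a,j)=0,\qquad \sum_a\pi(a)T(a,j)=0.$$

By the first identity, $\alpha_\pm(F)=P_\pm(E)+s_\pm$, where

$$s_\pm=\sum_a\alpha_\pm(a)\,(P_a-b_k)(T(a,\cdot)),\qquad |s_\pm|\le C\theta\lambda.$$

By (8), replacing $P_a$ with $P_\pm$ changes $s_\pm$ by at most $C\theta\lambda\beta$. After this replacement, $s_+-s_-$ is the sum of $T$ against

$$\bar\alpha\otimes(P_+-P_-)+(\alpha_+-\alpha_-)\otimes(\bar P-b_k).$$

By the second identity we may replace $\bar\alpha$ here by $\bar\alpha-\pi$, whose norm is at most $2\mu$. Hence $|s_+-s_-|\le C\theta\lambda(\beta+\mu)$.

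The numbers $1+s_\pm/P_\pm(E)$ are averages of $Q$, so they are at least $1/9$, and the logarithm is Lipschitz there. Consequently

$$\ell(\alpha_\pm;F)\le\ell(P_\pm;E)+C\theta\lambda(\beta+\mu+S).\tag{9}$$

It remains to combine (7) and (9). The inequality $(\theta_0\mu+t)^2\le\theta_0\mu^2+t^2/(1-\theta_0)$ gives

$$X\le S\,[1+\delta\theta_0\mu^2+C\delta(\beta^2+S^2)].$$

Fix $\delta$ small enough for Case 2, and small enough that this $C\delta$ is at most half the constant $c$ in (7). Put $\omega^2=\mu^2+\beta^2+S^2\le3$. Since $X\ge S$, there is $c_1\in(0,1/6]$ with

$$X[1-c(\beta^2+S^2)]\le S\big[w(\mu)-\delta(1-\theta_0)\mu^2-\tfrac c2(\beta^2+S^2)\big]\le S\,w(\mu)(1-2c_1\omega^2).$$

By Cauchy–Schwarz,

$$\frac{\ell(\alpha_\pm;F)}{\theta\,w(\mu)}\le S(1-c_1S^2)\sqrt{1-c_1\omega^2}+C\lambda\omega\le\sqrt{S^2(1-c_1S^2)^2+C^2\lambda^2/c_1}.$$

Finally, $K\tanh(S/K)\ge S(1-S^2/(3K^2))$, so (6) holds for large $K$. □

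### 5.2 GENERAL GRAPHS

Applying the lemma repeatedly gives our main result. It makes no assumption on degrees or alphabet sizes, and it does not require BP to converge.

**Theorem 6.** *Let $\{b_u\}$ be any positive beliefs, with residuals $\sigma_u$, and let $\{\lambda_e\}$ be loop strengths. On directed edges define $z^0_{uv}=0$ and*

$$z^{n+1}_{uv}=\sigma_u+\sum_{k\in\Gamma_u\setminus v}\theta_{uk}\sqrt{\tanh^2z^n_{ku}+\lambda_{uk}^2}.\tag{10}$$

*Then for every vertex $v$,*

$$D(p_v/b_v)\le2K\Big(\sigma_v+\sum_{k\in\Gamma_v}\theta_{vk}\sqrt{\tanh^2z^{|\mathcal E|}_{kv}+\lambda_{vk}^2}\Big),$$

*where $K$ depends only on $\theta_0$.*

*Proof.* The $z^n$ are nondecreasing in $n$. We show by induction on $n=|H|$ that every $E^H_u$ has size at most

$$K\Big(\sigma_u+\sum_{k:\,uk\in H}\theta_{uk}\sqrt{\tanh^2z^n_{ku}+\lambda_{uk}^2}\Big).\tag{11}$$

If $u$ is isolated in $H$, then $E^H_u\propto\xi_u$ and the claim holds.

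Otherwise choose $uk\in H$ and let $H'=H\setminus\{uk\}$. By induction, $E^{H'}_u$ has size at most (11) with the term for $k$ omitted. By induction and (10), $E^{H'}_k$ has size at most $Kz^n_{ku}$, because $uk\notin H'$. Lemma 5 adds exactly the missing term. Taking $H=\mathcal E$ proves the theorem. □

The recursion needs only $|\mathcal E|$ rounds. Valid loop strengths can also be found in polynomial time, by enlarging the sum in Lemma 4(a) to all non-backtracking walks of length less than $|V|$ that avoid $uk$.

### 5.3 DEGREE AND GIRTH

Under condition (1), the recursion gives explicit rates.

**Corollary 7.** *Assume (1), let $\lambda\le1$ be a loop strength for every edge, and let $b$ be the beliefs at a BP fixed point. Then*

$$D(p_v/b_v)\le C\kappa\min\{\lambda/\sqrt\eta,\ \sqrt\lambda\}.\tag{12}$$

*If the girth is at least $g\ge3$ and $N=(\Delta-1)^{\lfloor(g-1)/2\rfloor}$, then*

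$$D(p_v/b_v)\le C\min\Big\{\frac{\kappa^g}{N\eta^{3/2}},\ N^{-1/4}\Big\}.\tag{13}$$

*Bound (13) also holds with $M^n_v$ in place of $b_v$, from any initialization, once $n\ge N+g$.*

*Proof.* Any $z\geq0$ with $\kappa^2(\tanh^2z+\lambda^2)\le z^2$ bounds all iterates of (10). The choice $z^2=\lambda^2/\eta$ works because $\kappa^2\le1-\eta$. The choice $z^2=2\lambda$ works because $\tanh^2z\le z^2/(1+2z^2/3)$. In both cases $\lambda\le z$, and $\Delta\theta\le2\kappa$, so Theorem 6 gives (12). Lemma 4(b) then gives (13).

For the last claim, take fixed point messages $m$, which exist by Brouwer's theorem. Let $X_n=(\Delta-1)\max_{uk}D(m^n_{uk}/m_{uk})$. Then $X_1\le(\Delta-1)\operatorname{artanh}\theta\le2\kappa$. By (5) and Lemma 2(a),

$$X_{n+1}\le\kappa X_n(1-c\tanh^2X_n).$$

Hence $D(M^n_v/b_v)\le2X_n\le C\min\{\kappa^n,n^{-1/2}\}$. For $n\ge N+g$ we have $\kappa^n\le\kappa^ge^{-\eta N}\le\kappa^g/(N\eta)$, so this term is absorbed in (13). □

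Every simple graph has girth at least $3$. If we take $g=3$ and let $\Delta$ be the maximum degree, the condition $n>|V|$ of Theorem 1 already implies $n\ge N+g$.

## 6 COMPARISONS

We now show that these rates are attained and that the SAW tree bound misses them. Fix $\Delta,\kappa,\theta$ as in (1). Let $A_L$ be the sum of $\theta^{l}$ over the cycle-induced leaves of the SAW tree at $v$ whose walks have $l\le L$ edges.

Our lower bound uses the loop series of Chertkov and Chernyak (2006) in a case where, as in Sudderth et al. (2007), all its terms are nonnegative.

**Lemma 8.** *Let $G$ have maximum degree at most $\Delta$. Suppose $\lambda\le1$ is a loop strength for every edge of every model on $G$ satisfying (1). For each integer $L\ge2$, some such model, binary and attractive, has a BP fixed point with*

$$D(p_v/b_v)\ge\|p_v-b_v\|\ge c\,e^{-CL\lambda}A_L/\sqrt L.$$

*Proof.* Let $m=-L^{-1/2}$ and $\rho=\theta(1-m^2)$. For $s,t\in\{\pm1\}$, put

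$$b(s)=\frac{1+ms}2,\qquad \phi(s)=\frac{s-m}{\sqrt{1-m^2}},\qquad R(s,t)=1+\rho\,\phi(s)\phi(t).$$

Use the potential $b$ at every vertex and $R$ on every edge. The strength $J'$ of $R$ satisfies

$$e^{4J'}=1+\frac{4\theta}{(1-\rho)^2}\le\Big(\frac{1+\theta}{1-\theta}\Big)^2,$$

so (1) holds. Since $b(\phi)=0$, constant messages form a fixed point with beliefs $b$.

We have $|\phi|\le3$ and $\phi^2=1+\zeta\phi$, where $\zeta=-2m/\sqrt{1-m^2}\ge2/\sqrt L$. So all moments of $\phi$ under $b$ are nonnegative, with $b(\phi^2)=1$ and $b(\phi^3)=\zeta$.

Let $Z_H$ be the partition function with edge set $H$, and let $uk\notin H$. Under $p^H$, the covariance of $\phi(x_u)$ and $\phi(x_k)$ is at most $C\lambda$ by (5). Their means are at most $C\sqrt\lambda$ in modulus, by (12) applied to $p^H$. Therefore

$$Z_{H\cup\{uk\}}/Z_H=1+\rho\,\mathbb E^H[\phi(x_u)\phi(x_k)]\le1+C\theta\lambda.\tag{14}$$

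Expanding the product over edges gives

$$Z_{\mathcal E}\,p_v(\phi)=\sum_{H\subseteq\mathcal E}\rho^{|H|}\prod_ub\big(\phi^{\deg_H(u)+\mathbf 1\{u=v\}}\big).$$

A cycle-induced leaf with $l$ edges traces a subgraph $\Lambda$ with $l$ vertices, and each such subgraph comes from two leaves. Keep only the terms in which the component of $v$ is one of these subgraphs, with $l\le L$. A given $\Lambda$ contributes $\zeta\rho^lZ_{H(\Lambda)}$, where $H(\Lambda)$ consists of the edges that do not meet $\Lambda$.

At most $\Delta l$ edges meet $\Lambda$, so (14) gives $Z_{H(\Lambda)}/Z_{\mathcal E}\ge e^{-CL\lambda}$. Also $\rho^l\ge\theta^l(1-1/L)^L\ge\theta^l/4$. Summing over $\Lambda$ and using $p_v(\phi)\le6\|p_v-b\|$ proves the lemma. □

Define a *tree of $g$-cycles* as follows. Start with two $g$-cycles that meet at $v$. In each later generation, attach one new $g$-cycle at each vertex, other than $v$, created in the preceding generation. The result is planar and has maximum degree $4$.

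**Theorem 9.**

*(a) For all $\Delta\ge3$ and $0<\kappa\le1$, the supremum of $D(p_v/b_v)$ over BP fixed points of models satisfying (1) is within absolute constant factors of*

$$\kappa^3\min\{\Delta^{-1}\eta^{-3/2},\ \Delta^{-1/4}\}.$$

*On the complete graph with $\Delta+1$ vertices and all $\theta_e=\theta$,*

$$\mathrm{SAW}_v\ge c\kappa^3\min\{\Delta^{-1}\eta^{-2},\ \Delta^{-1/5}\}.$$

*(b) On a tree of $g$-cycles with sufficiently many generations, the supremum over models with $\theta_e\le1/3$ is within absolute constant factors of $3^{-g/2}$. When all $\theta_e=1/3$, we have $\mathrm{SAW}_v\ge c\,3^{-g/3}$.*

*Proof.* (a) The upper bound is (13) with $g=3$. When $\eta\le\Delta^{-1/2}$, the factor $\kappa^3$ is bounded below and can be inserted freely.

For the lower bounds take the complete graph, and let $3\le L\le2+\min\{1/\eta,\sqrt\Delta\}$. For $3\le l\le L$, the number of cycle-induced leaves with $l$ edges is

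$$(l-2)\prod_{i=0}^{l-2}(\Delta-i)\ge e^{-1}(l-2)(\Delta-1)^{l-1}.$$

Since $\kappa^{l-3}\ge e^{-1}$, we obtain $A_L\ge c\kappa^3L^2/\Delta$. Lemma 4(b) allows $\lambda\le C/\sqrt\Delta$, so $L\lambda\le C$. Lemma 8 gives an error of at least $c\kappa^3L^{3/2}/\Delta$. The largest admissible $L$ proves the first claim.

For the second claim take $L=2+\lfloor\min\{1/\eta,\Delta^{2/5}\}\rfloor$. Consider the linear recursion in which $f(t)$ is replaced by $\theta t$, each cycle-induced leaf with at most $L$ edges sends $\theta$ to its parent, and deeper leaves send $0$. Its value at the root is $A_L$.

A non-root node has at most $\Delta-1$ children, of which at most $L$ are contributing leaves. Its linear value is therefore at most $L^2\theta\le C/\sqrt L$. Now $f$ is increasing, $f(\infty)\ge\theta$, and $f(t)\ge\theta te^{-t^2/2}$. By induction from depth $L$, each level of the true recursion loses at most a factor $e^{-C/L}$ against the linear one. Hence $\mathrm{SAW}_v\ge cA_L\ge c\kappa^3L^2/\Delta$, as required.

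(b) Each edge lies on exactly one cycle, so Lemma 4(a) gives $\lambda=3^{1-g}$. The upper bound follows from (12).

Take $L=3^g$ and at least $L$ generations. After its first step, a uniform non-backtracking walk stays on its current cycle with probability $1/3$ at each step, independently, and otherwise switches. A switch followed by $g-1$ stays closes a cycle.

Within $L$ steps this pattern has $L-g$ possible positions, each of probability $2\cdot3^{-g}$. Any two of these events are disjoint or independent. Their expected number is at least $1$, so by the second moment inequality one occurs with probability at least $1/2$. Thus $A_L\ge1/2$, and Lemma 8 gives the lower bound.

Finally, consider the contribution to $\mathrm{SAW}_v$ of one cycle at $v$. As the number of generations grows, it increases to a limit $X$ satisfying

$$X=2t'_{g-1},\qquad t'_0=f(\infty),\qquad t'_i=f(X+t'_{i-1}).$$

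We show that $X\ge c\,3^{-g/3}$, and may assume $gX^2\le1$. Let $t_i$ follow the same recursion from $t_0=0$. Since $(t-t^3)/3\le f(t)\le t/3$,

$$2t_{g-1}\ge X(1-3^{1-g})-CX^3,\qquad t_i\le t'_i\le X/2+3^{-i}f(\infty).$$

Since $f'(t)\ge e^{-t^2}/3$, the mean value theorem gives $t'_{g-1}-t_{g-1}\ge c\,3^{-g}$. Together these yield $3^{1-g}X+CX^3\ge c\,3^{-g}$, which proves the claim. □

The gap cannot be closed by analyzing adversarial leaves more carefully. Consider the zero-field Ising ferromagnet with the strengths above. Forcing every cycle-induced leaf to $+1$ produces a root field of exactly $\mathrm{SAW}_v$, and forcing them all to $-1$ produces its negative. The two resulting beliefs are at distance $D=\mathrm{SAW}_v$.

So any confidence region that covers all forcings of these leaves has diameter at least $\mathrm{SAW}_v$. This includes the SAW tree regions of Mooij and Kappen (2008) and Shi et al. (2010). On these examples at $\kappa=1$, our region is smaller by a factor of order at least $\Delta^{1/20}$ and $3^{g/6}$, respectively.

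## 7 CONCLUSIONS AND FUTURE DIRECTIONS

An edge that transmits error with little loss can create only a little new error. This observation gives an accuracy bound for BP that holds for every finite alphabet, and it gives the exact worst-case order of the error in terms of degree and strength throughout the range (1).

The improvement is in order of magnitude. We have not optimized $K$, and on a particular small graph Theorem 1 may give the smaller number, so the two bounds are best used together. Finding a small explicit $K$ would make the recursion more useful in practice.

We have also not shown that (13) is sharp for every girth. It would be interesting to settle this, and to extend the argument to factors of higher order.
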